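# A Short Proof of Support Recovery for the Group Lasso With Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadkhodaie Elyaderani, Jain, Druce, Gonella, and Haupt showed that the group Lasso identifies the nonzero groups of a random signal from noisy measurements in a fixed incoherent dictionary, at sparsity levels beyond the square-root bottleneck. This paper gives a short proof of their theorem. Its main step is a direct argument that a random block sub-dictionary is well conditioned. The blocks are drawn one at a time, and the triangular part of their Gram matrix controls its own growth. No Poissonization, decoupling, or matrix tail bound is invoked. The only results quoted are the Golden–Thompson inequality and two scalar tail bounds. The proof also weakens the original conditions on coherence, sparsity, and signal strength.

**Index Terms.** Block coherence, group Lasso, primal-dual witness, random sub-dictionaries, support recovery.

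## I. Introduction

Consider the task of locating the nonzero entries of $\beta^*\in\mathbb R^p$ from the data

$$y=X\beta^*+w, \tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a known dictionary and $w$ is noise. When the coordinates are partitioned into $G$ groups, few of which are active, a standard estimator is the group Lasso [2]. It minimizes

$$F(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{g=1}^G\lambda_g\|\beta_g\|, \tag{2}$$

where $\beta_g$ is the part of $\beta$ in group $g$ and $\lambda_g>0$.

Motivated by the detection of material defects, Kadkhodaie Elyaderani et al. [1] proved that this estimator finds exactly the active groups of a random signal. Their conditions on $X$ can be checked in polynomial time. Our aim is to prove their theorem by a short argument that includes the random matrix estimate on which it rests.

### A. Prior Work and Our Contributions

The proof in [1] uses the primal-dual witness method [3], [4], together with the average-case approach of Tropp [5] and of Candès and Plan [6]. It passes through eight lemmata and two corollaries. It also imports two results of Bajwa, Duarte, and Calderbank [7]: a conditioning theorem for random block sub-dictionaries, and a moment bound for their correlation with the remaining blocks.

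Conditioning is the hard step. The simplest earlier treatment known to us is that of Chrétien and Darses [8], for groups of size one. It replaces uniform sampling by independent sampling (Poissonization), decouples rows from columns, and then applies a matrix Chernoff inequality three times. Ruetz and Schnass [9] extend this scheme to non-uniform sampling. A recent paper of Schnass [10] uses matrix martingales, but again decouples first and then makes three concentration estimates.

Our contributions are the following.

- **Conditioning from a single recursion.** If $U$ is the strictly triangular part of the Gram matrix, the expected increment of $I+UU^T$ is at most a small multiple of $I+UU^T$ itself. This gives a recursion for the trace exponential that applies directly to sampling without replacement.
- **A shorter witness argument.** The second import from [7] is replaced by a one-line deterministic bound. The error in the block directions is estimated once in Euclidean norm, rather than block by block, which also removes a factor from the signal strength condition.

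The witness, its three-term decomposition, and the identity behind the block error bound are taken from [1]. The comparison of estimated and true directions goes back to [4], and the use of Hoeffding's inequality follows [5]–[7]. Iterating the Golden–Thompson inequality is the method of Ahlswede and Winter [11], which was extended to martingales in [12], [13]. Revealing the variables of a quadratic form one at a time is also classical. We have not found the self-bounding recursion for $I+UU^T$ in earlier work.

### B. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural, and $p\ge2$.

Group $g\in[G]=\{1,\dots,G\}$ has size $d_g$, and the extreme sizes are $d_{\min}$ and $d_{\max}$. The columns of $X$ in group $g$ form $X_g$. For a set $T$ of groups, $X_T$ and $\beta_T$ collect the corresponding blocks. The group support of $\beta^*$ is $S=\{g:\beta_g^*\ne0\}$, and we put

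$$s=|S|,\qquad d^*=\sum_{g\in S}d_g,\qquad \theta_g=\frac{\beta_g^*}{\|\beta_g^*\|}\quad(g\in S).$$

The directions $\theta_g$ are stacked into $\theta\in\mathbb R^{d^*}$.

Section II states the theorem and compares it with [1]. Section III proves it from three lemmata, and Section IV concludes. The appendix proves the lemmata and gives an example concerning the signal model.

## II. Main Theoretical Results

**Definition 1.** For a dictionary $X$ with unit-norm columns, the inter-block and intra-block coherences are

$$\mu_B=\max_{g\ne k}\|X_g^TX_k\|,\qquad \mu_I=\max_g\|X_g^TX_g-I\|.$$

The signal is drawn from the following model.

- $M_1$) The set $S$ is uniform among the subsets of $[G]$ of size $s$.
- $M_2$) Given $S$, each direction $\theta_g$ has mean zero.
- $M_3$) Given $S$, the directions $\theta_g$, $g\in S$, are independent.

We state $M_2$ in the form in which it is used in the Hoeffding step of [1]. The displayed version in [1] asks only that each entry have a sign of mean zero. The two versions agree for groups of size one, and both hold for symmetrically distributed blocks. Appendix D shows that the theorem is false under the sign condition alone.

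### A. Main Result

**Theorem 1.** *Let $X$ have unit-norm columns, let $\beta^*$ satisfy $M_1$–$M_3$, and let $w\sim\mathcal N(0,\sigma^2I)$ be independent of $\beta^*$, with $\sigma>0$. Fix*

$$\epsilon\ge\sqrt{\frac{(1+\mu_I)\log(pG)}{d_{\min}}}$$

*and put $\tau=\sigma(1+\epsilon)$. Suppose that*

1. $\mu_I\le 1/12$;
2. $s\|X\|^2\le G/1000$ *and* $s\,d_{\max}\,\mu_B^2\log p\le 1/1000$;
3. $\|\beta_g^*\|\ge10\tau\sqrt{d^*}$ *for all* $g\in S$;
4. $\lambda_g=4\tau\sqrt{d_g}$ *for all* $g\in[G]$.

*Then, with probability at least $1-2p^{-2}$, the function (2) has a unique minimizer $\hat\beta$, its group support is $S$, and*

$$\|\hat\beta_g-\beta_g^*\|\le5\tau\big(\sqrt{d_g}+\sqrt{d^*}\big)\qquad\text{for all }g\in S. \tag{3}$$

### B. Comparison With the Original Statement

Theorem 1 contains the main theorem of [1], with its constants. That theorem has the same $\epsilon$, the same $\lambda_g$, and the same conclusions, with the smaller success probability $1-12p^{-2\log2}$. It assumes

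$$\mu_I\le c_0,\qquad \mu_B\le\frac{\sqrt{d_{\min}}}{d_{\max}}\,\frac{c_1}{\log p},\qquad s\le\min\left\{\frac{c_2G}{\|X\|^2\log p},\ \frac{d_{\min}}{d_{\max}^2}\,\frac{c_2'}{\mu_B^2\log p}\right\},$$

$$\|\beta_g^*\|\ge10\tau\big(\sqrt{d^*}+\sqrt{d_g}\big)\max\left\{1,\sqrt{\frac{s}{d_{\max}\log p}}\right\}\qquad(g\in S).$$

The constants are positive and satisfy $c_1\le10^{-3}$, $c_2'=\min\{c_2,10^{-4}\}$, and

$$3c_0+48c_1\le\tfrac14,\qquad c_2\le\left[\sqrt{9+\tfrac12\left(\tfrac14-3c_0-48c_1\right)}-3\right]^2.$$

The first of these two constraints is made explicit in Section V-F of [1]. Some such constraint is needed, since $\mu_I=1$ would allow two equal columns in a block.

It follows that $c_0\le1/12$ and $c_2\le(\sqrt{9+1/8}-3)^2\le 48^{-2}$. Hence condition 1 holds, and condition 2 follows from

$$\frac{s\|X\|^2}{G}\le\frac1{48^2\log2}<\frac1{1000},\qquad s\,d_{\max}\,\mu_B^2\log p\le c_2'\,\frac{d_{\min}}{d_{\max}}\le10^{-4}.$$

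Condition 3 is immediate. The separate upper bound on $\mu_B$ is not needed.

## III. Proof of Theorem 1

### A. Overview of Approach

We minimize $F$ over the vectors supported on $S$, and then verify the following standard optimality criterion.

**Lemma 1.** *Let $\check\beta$ have group support $S$, and put $r=y-X\check\beta$. Suppose that $X_S$ has full column rank and*

$$X_g^Tr=\lambda_g\frac{\check\beta_g}{\|\check\beta_g\|}\quad(g\in S),\qquad \|X_g^Tr\|<\lambda_g\quad(g\notin S).$$

*Then $\check\beta$ is the unique minimizer of $F$.*

We take $s\ge1$. If $s=0$, the theorem follows from Lemma 1 and the noise bound in Lemma 3 alone. Throughout, the hypotheses of Theorem 1 are in force, and

$$A=X_S^TX_S,\qquad L=1000\log p.$$

For any set $T$ of at most $s$ groups and any $g\notin T$, condition 2 gives

$$\|X_T^TX_g\|^2\le\sum_{k\in T}\|X_k^TX_g\|^2\le s\mu_B^2\le\frac1{d_{\max}L}. \tag{4}$$

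### B. Conditioning of the Sub-Dictionary

**Lemma 2.** *With probability at least $1-p^{-8}$, we have $\|A-I\|\le1/3$.*

From now on, fix a support $S$ for which this bound holds. The eigenvalues of $A^{-1}$ then lie in $[3/4,3/2]$, so

$$\|A^{-1}\|\le\tfrac32,\qquad\|A^{-1}-I\|\le\tfrac12. \tag{5}$$

### C. Bounding the Noise and Direction Terms

Let $\Lambda$ be block diagonal with blocks $\lambda_gI_{d_g}$, $g\in S$. Let $\Pi=I-X_SA^{-1}X_S^T$, which is an orthogonal projection. Define

$$\xi_g=\begin{cases}X_g^Tw,&g\in S,\\ X_g^T\Pi w,&g\notin S,\end{cases}\qquad\quad C_g=X_g^TX_SA^{-1}\Lambda\quad(g\notin S).$$

By (4), (5), and $\|\Lambda\|\le4\tau\sqrt{d_{\max}}$,

$$\|C_g\|\le\frac{6\tau}{\sqrt L}\le\frac\tau4. \tag{6}$$

**Lemma 3.** *Given $S$ as above, with probability at least $1-p^{-2}-2p^{-12}$,*

$$\|\xi_g\|\le2\tau\sqrt{d_g}\quad(g\in[G]),\qquad\|C_g\theta\|\le\tau\sqrt{d_g}\quad(g\notin S). \tag{7}$$

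### D. Completing the Proof of Theorem 1

By Lemmata 2 and 3, the bounds (5)–(7) hold outside an event of probability at most $p^{-8}+p^{-2}+2p^{-12}\le2p^{-2}$. The rest of the argument is deterministic.

Let $\check\beta$ minimize $F$ among the vectors that vanish outside the groups in $S$. Put $h=\check\beta_S-\beta_S^*$, so that the residual is $r=w-X_Sh$. Optimality gives $X_S^Tr=\Lambda z$, where $\|z_g\|\le1$ for $g\in S$, and $z_g=\check\beta_g/\|\check\beta_g\|$ whenever $\check\beta_g\ne0$. With $v=X_S^Tw-\Lambda z$, this yields

$$h=A^{-1}v,\qquad r=\Pi w+X_SA^{-1}\Lambda z. \tag{8}$$

*1) Active groups.* By (7) and condition 4, $\|v_g\|\le6\tau\sqrt{d_g}$ for each $g\in S$, and so $\|v\|\le6\tau\sqrt{d^*}$. Applying (5) to $h=A^{-1}v=v+(A^{-1}-I)v$ gives

$$\|h\|\le9\tau\sqrt{d^*},\qquad\|h_g\|\le6\tau\sqrt{d_g}+3\tau\sqrt{d^*}. \tag{9}$$

Since $d_g\le d^*$, the second bound shows that $\check\beta$ satisfies (3). The first bound and condition 3 show that $\check\beta_g\ne0$ for all $g\in S$.

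*2) Inactive groups.* For nonzero vectors $a$ and $b$,

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{\big|\|b\|-\|a\|\big|}{\|b\|}+\frac{\|a-b\|}{\|b\|}\le\frac{2\|a-b\|}{\|b\|}.$$

Take $a=\check\beta_g$ and $b=\beta_g^*$, square, and sum over $g\in S$. Condition 3 and (9) give

$$\|z-\theta\|\le\frac{2\|h\|}{10\tau\sqrt{d^*}}\le2.$$

For $g\notin S$, it now follows from (6)–(8) that

$$\|X_g^Tr\|=\|\xi_g+C_g\theta+C_g(z-\theta)\|\le2\tau\sqrt{d_g}+\tau\sqrt{d_g}+\frac\tau2<\lambda_g.$$

By Lemma 1, $\check\beta$ is the unique minimizer of $F$. ∎

## IV. Discussion and Conclusions

The proof makes full use of the bound on $s\mu_B^2$ that is already assumed in [1]. Through (4), this bound controls both the inactive blocks and the increments of the Gram matrix. It takes the place of one of the three Chernoff estimates in [8]. The other two estimates, the Poissonization, and the decoupling are all replaced by the recursion (12) below.

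The contribution of Lemma 2 is its proof. For groups of size one, conditions of the same form appear in [5]. The conditioning theorems of [7]–[10] also cover regimes that Lemma 2 does not, but the recovery theorem does not need them.

One numerical point in [1] requires a repair, which the proof above supplies. The noise estimates there use a Gaussian tail $2e^{-c_7u^2}$ with $c_7>3$, whereas a scalar Gaussian already forces $c_7\le1/2$. We therefore allow the noise level $2\tau\sqrt{d_g}$ in (7), twice that of [1]. The constant $5$ in (3) survives because Lemma 2 gives $1/3$ in place of $1/2$.

## Appendix

We use three classical inequalities.

- **Golden–Thompson** [14, Sec. IX.3]. For real symmetric matrices $P$ and $Q$, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$.
- **Hoeffding** [15, Thm. 2]. If the $Z_k$ are independent and centered, $|Z_k|\le a_k$, and $\sum_k a_k^2\le b^2$, then $\Pr(|\sum_kZ_k|>u)\le2e^{-u^2/(2b^2)}$ for $u>0$.
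- **Gaussian concentration** [16, Thm. 5.6]. If $w\sim\mathcal N(0,\sigma^2I)$ and $f$ is $b$-Lipschitz, then $\Pr(f(w)>\mathbb Ef(w)+\sigma u)\le e^{-u^2/(2b^2)}$ for $u>0$.

### A. Proof of Lemma 1

We have $\langle X_g^Tr,\check\beta_g\rangle=\lambda_g\|\check\beta_g\|$ for every $g$. Expanding the square therefore gives, for any $\beta$,

$$F(\beta)-F(\check\beta)=\tfrac12\|X(\beta-\check\beta)\|^2+\sum_{g=1}^G\big(\lambda_g\|\beta_g\|-\langle X_g^Tr,\beta_g\rangle\big).$$

Every term is nonnegative. If all of them vanish, the strict inequalities force $\beta_g=0$ for $g\notin S$. Then $X_S(\beta_S-\check\beta_S)=0$, so $\beta=\check\beta$. ∎

### B. Proof of Lemma 2

Generate $S$ by drawing $g_1,\dots,g_s$ uniformly without replacement. Write $\mathbb E_j$ for expectation given the first $j$ draws. Let $Y_j$ be $X$ with all blocks other than $g_1,\dots,g_j$ set to zero, and put $B_j=Y_{j-1}^TX_{g_j}$. By (4), $\|B_j\|^2\le1/L$.

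Let $U_j$ be the $p\times p$ matrix whose block column $g_i$ is $B_i$ for $i\le j$, and whose other columns are zero. It is the strictly block upper triangular part of $Y_j^TY_j$ when the groups are listed in the order drawn. Thus

$$Y_j^TY_j=D_j+U_j+U_j^T,$$

where $D_j$ is block diagonal with nonzero blocks $X_{g_i}^TX_{g_i}$, $i\le j$. In particular $\|A-I\|\le\mu_I+2\|U_s\|$, so it suffices to show that $\Pr(\|U_s\|>1/8)\le p^{-8}$.

Set

$$V_j=I+U_jU_j^T=V_{j-1}+B_jB_j^T,\qquad V_0=I.$$

Expanding $(I-U_j)(I-U_j)^T\succeq0$ gives $U_j+U_j^T\preceq V_j$. Also $D_j\preceq2I\preceq2V_j$. Hence

$$Y_j^TY_j\preceq3V_j. \tag{10}$$

Put $\delta=\|X\|^2/(G-s)$. Since $\|X\|\ge1$, condition 2 gives $s\le G/1000$, and therefore $s\delta\le1/999$. Given the earlier draws, $g_j$ is uniform on more than $G-s$ groups. Moreover $\sum_gX_gX_g^T=XX^T\preceq\|X\|^2I$. Using (10), we obtain

$$\mathbb E_{j-1}B_jB_j^T\preceq\frac1{G-s}\,Y_{j-1}^TXX^TY_{j-1}\preceq3\delta V_{j-1}. \tag{11}$$

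Let $0\le t\le L$. Since $e^x\le1+2x$ on $[0,1]$, we have $e^{tB_jB_j^T}\preceq I+2tB_jB_j^T$. The Golden–Thompson inequality and (11) now give

$$\mathbb E_{j-1}\operatorname{tr}e^{tV_j}\le\operatorname{tr}\big[e^{tV_{j-1}}(I+6\delta tV_{j-1})\big]\le\operatorname{tr}e^{(1+6\delta)tV_{j-1}}. \tag{12}$$

The last step applies $1+x\le e^x$ to each eigenvalue of $6\delta tV_{j-1}$.

Choose $t=L(1+6\delta)^{-s}$ and apply (12) for $j=s,\dots,1$. The parameter grows by the factor $1+6\delta$ at each step and ends at $L$, so

$$\mathbb E\operatorname{tr}e^{tV_s}\le\operatorname{tr}e^{LV_0}=pe^L.$$

Also $t\ge(1-6s\delta)L\ge\frac{993}{999}L$. If $\|U_s\|>1/8$, then $tV_s$ has an eigenvalue larger than $\frac{65}{64}\cdot\frac{993}{999}L>1.009L$. By Markov's inequality, this has probability at most $pe^{-0.009L}=p^{-8}$. ∎

### C. Proof of Lemma 3

Given $S$, each $\xi_g$ equals $Mw$ for a fixed matrix $M$ with $\|M\|_F\le\sqrt{d_g}$ and $\|M\|^2\le1+\mu_I$. The function $w\mapsto\|Mw\|$ is $\|M\|$-Lipschitz and has mean at most $\sigma\sqrt{d_g}$. Gaussian concentration with $u=2\epsilon\sqrt{d_g}$ gives

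$$\Pr\big(\|\xi_g\|>2\tau\sqrt{d_g}\big)\le\exp\left(-\frac{2\epsilon^2d_g}{1+\mu_I}\right)\le(pG)^{-2}.$$

The sum of these probabilities over $g$ is at most $p^{-2}$.

Next let $c$ be a row of some $C_g$. The corresponding entry of $C_g\theta$ is $\sum_{k\in S}\langle c_k,\theta_k\rangle$. By $M_2$ and $M_3$, the summands are independent and centered. They are bounded by $\|c_k\|$, and $\sum_k\|c_k\|^2\le36\tau^2/L$ by (6). By Hoeffding's inequality, the entry exceeds $\tau$ in absolute value with probability at most $2e^{-L/72}\le2p^{-13}$. There are at most $p$ such rows in all, so the second part of (7) fails with probability at most $2p^{-12}$. ∎

### D. Why Centered Signs Do Not Suffice

This example is not used in the proof. It shows that $M_2$ cannot be replaced by $\mathbb E\operatorname{sign}(\beta_j^*)=0$, either here or in [1].

Let $X=[\,I_m,\ m^{-1/2}\mathbf 1\,]\otimes I_2$, with $m+1$ groups of size two. Then $\mu_I=0$, $\mu_B=m^{-1/2}$, and $\|X\|^2=2$. For $s=\lceil m^{2/3}\rceil$ and large $m$, all coherence and sparsity conditions in Section II hold. The parameters $\lambda_g$ have a common value $\lambda\ge4\sqrt2\,\sigma$.

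For $g\in S$, let $\beta_g^*=\alpha\theta_g$, where the $\theta_g$ are independent and uniform on $\{(4,-3)/5,\ (-3,4)/5\}$. Each entry has a fair sign, but $\langle q,\theta_g\rangle=1/5$ for $q=(1,1)$.

With probability tending to one, $m+1\notin S$. In that case, split $y$, $w$, and the residual $r$ into $m$ pairs, so that $y_g=\alpha\theta_g+w_g$ for $g\in S$. Choose $\alpha=\alpha(m)$ so large that the signal strength conditions hold and, with probability tending to one, $\langle q,y_g/\|y_g\|\rangle\ge1/10$ for all $g\in S$.

Suppose that a minimizer has group support $S$. Its optimality conditions give $r_g=\lambda y_g/\|y_g\|$ for $g\in S$, while $r_g=w_g$ for the other $g\le m$. Hence

$$\langle q,X_{m+1}^Tr\rangle\ge\frac{\lambda s}{10\sqrt m}+\frac1{\sqrt m}\sum_{g\le m,\ g\notin S}\langle q,w_g\rangle.$$

The last term is centered and has variance at most $2\sigma^2\le\lambda^2$. Optimality in group $m+1$ requires the left side to be at most $\sqrt2\,\lambda$. Since $s/\sqrt m\to\infty$, the probability of exact recovery tends to zero.
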